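\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Two Sample Unconditional Quantile Effect\\ without Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines what two unlinked samples reveal about an \textit{unconditional quantile effect} (UQE) when the instrument common to them need not be complete. We derive the sharp identified set for an arbitrary instrument. It uses the whole outcome distribution, and it can be a point even when the moment equation at the target quantile leaves the UQE undetermined. For additive and exponential family first stages, we find sharp thresholds for point identification. For a binary instrument, we give explicit bounds and a necessary and sufficient condition for them to coincide. We also propose nonparametric estimators of the bounds. With finitely many instrument values and under regularity conditions, they have the same rate and variance formula as the existing estimator that relies on a parametric outcome model.
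\end{abstract}

\section{Introduction}

A policy variable is often recorded in one survey and the outcome it affects in another. Inoue, Li and Xu (2021), henceforth ILX, show that two such surveys can identify the effect of a small change in the distribution of the policy variable on a quantile of the outcome. They link the samples through an excluded instrument. Their main theorem requires a conditional moment equation, written at the target quantile, to have a unique solution, and they obtain uniqueness from bounded completeness or from a parametric model.

Their application shows how much this asks. Earnings come from a census, actual work experience comes from a panel, and the instrument is potential experience, which is counted in whole years. An instrument with finitely many values is never complete for a continuous covariate. A continuous instrument also fails when it enters additively and the first stage error is, say, uniform. The nonparametric theorem is silent in these cases.

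Our first contribution is to remove the uniqueness requirement. Theorem \ref{thm.main} gives the sharp identified set of the UQE for any instrument, and it returns the formula of ILX when their equation has one solution. Once completeness fails, the equations at other outcome thresholds become informative, because their solutions must fit together into one conditional distribution. Theorem \ref{thm.point} shows that this can restore point identification. In an additive first stage with a full-support index, a tail condition on observables suffices for every error distribution. In an exponential family first stage, an integer-valued instrument suffices if bounded outcomes arise only from bounded covariates. Both results come with matching converses. Theorem \ref{thm.binary} solves the case of a binary instrument with a monotone likelihood ratio.

Our second contribution concerns estimation. We estimate the bounds by a penalized linear program and show that, with finitely many instrument values and a regularity condition, a finite penalty is exact. Errors in the estimated distributions then enter the bounds linearly, so there is no ill-posed inverse problem, and the limit theory of ILX extends to a nonparametric outcome equation.

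The UQE is due to Firpo, Fortin and Lemieux (2009), and the counterfactuals follow Rothe (2012). A linear functional of a nonunique solution to a conditional moment equation is known to be identified when its representer lies in the closed range of the adjoint operator (Severini and Tripathi, 2012). Bennett et al.\ (2022) and, for quantile effects, Feng, Zhu and Chen (2026) build inference on stronger forms of that condition. Example \ref{eg.point} shows that it is not necessary here. Freyberger and Horowitz (2015) bound such functionals under shape restrictions. Tail conditions have replaced nonvanishing characteristic functions in deconvolution (Meister, 2007; Evdokimov and White, 2012). Theorem \ref{thm.point} is in that spirit and rests on classical theorems of Beurling and M\"untz.

Bounds under data combination are studied by Cross and Manski (2002), Fan, Sherman and Shum (2014), and D'Haultf\oe uille, Gaillac and Maurel (2022); see Galichon and Henry (2026) for a survey. M\'eango et al.\ (2026) allow exclusion restrictions with a binary outcome, where there is only one threshold. The closest mathematical work is Wang and Zhang (2023). They study kernels that transport finitely many measures at once, prove a duality theorem, and connect the problem to martingale transport. Our dual formula is of the same kind, for an arbitrary instrument, and its proof uses the argument of Blackwell (1953) and Strassen (1965). The convex case of Theorem \ref{thm.binary}(a) is an application of the shadow measure (Beiglb\"ock and Juillet, 2016; Beiglb\"ock, Hobson and Norgilas, 2022). We add the nonconvex case, which is needed already for a location shift in the normal model. Regular dual solutions for martingale transport on the line appear in Beiglb\"ock, Lim and Ob\l\'oj (2019).

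Section \ref{setup} presents the model. Section \ref{identification} contains the identification results and Section \ref{estimation} the estimator. Section \ref{conclusion} lists open questions. Proofs are in the Appendix.

\section{Setup}\label{setup}

We use the model of ILX. Probabilities and expectations refer to the study population, so we drop their sample indicator. The scalar outcome is
\[ Y=g(X,Z_1,\epsilon), \]
where $X$ is a continuously distributed scalar, $Z_1$ is a vector of controls, and $g$ and the distribution of $\epsilon$ are unknown. Let $Z_2$ be an excluded instrument, $Z:=(Z_1,Z_2)$ and $W:=(X,Z_1)$. The distribution of $W$ is $\mu$.

\begin{assumption}[Data Structure]\label{a.data}\
\begin{enumerate}[label=(\alph*)]
\item We observe $n_s$ i.i.d.\ draws of $(Y,Z)$ from the study population and $n_a$ i.i.d.\ draws of $(X,Z)$ from an auxiliary population.
\item The study distribution of $Z$ is absolutely continuous with respect to the auxiliary one, and the distribution of $X$ given $Z$ is the same in both.
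\end{enumerate}
\end{assumption}

\begin{assumption}\label{a.excl} $\epsilon\indep (X,Z_2)\mid Z_1$.
\end{assumption}

Assumption \ref{a.data} identifies the joint distributions $P_{YZ}$ and $P_{XZ}$. Assumption \ref{a.excl} combines Assumptions 2 and 4(a)(i) of ILX. Let $K_0(\cdot|x,z_1)$ be the distribution of $g(x,z_1,\epsilon)$ given $Z_1=z_1$. It is a version of the distribution of $Y$ given $(X,Z)$.

\begin{definition}[Compatible Kernel]
A Markov kernel $K(\cdot|w)$ is compatible with the data if $\E[K(A|W)|Z]=P(Y\in A|Z)$ almost surely, for every Borel set $A$.
\end{definition}

The true kernel $K_0$ is compatible. Conversely, given a compatible $K$, take $\epsilon$ uniform and independent of $(X,Z)$, and let $g(w,\cdot)$ be the quantile function of $K(\cdot|w)$. This structure satisfies Assumption \ref{a.excl} and generates the same two samples. Compatible kernels therefore describe exactly the observationally equivalent structures.

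\section{Identification}\label{identification}

We define the UQE, characterize the conditional distribution that enters it, and derive its identified set. We then turn to point identification and to binary instruments.

\subsection{Parameter of Interest}

\begin{definition}[Counterfactual Policy Distributions]
Given a distribution function $G$, the marginal distributional shift (MDS) is $G_t:=F_X+t(G-F_X)$, and the marginal quantile shift (MQS) is $G_t^{-1}:=F_X^{-1}+t(G^{-1}-F_X^{-1})$. The marginal location shift (MLS) is $G_t^{-1}:=F_X^{-1}+t$.
\end{definition}

Let $\mu_t$ be the distribution of $(G_t^{-1}(F_X(X)),Z_1)$. As in ILX, the policy replaces $\mu$ by $\mu_t$ and preserves $g$, the distribution of $(\epsilon,Z_1)$, and conditional exogeneity. The counterfactual outcome then has distribution function $F_t(y):=\int K_0((-\infty,y]|w)\,d\mu_t(w)$. With $q:=F_Y^{-1}(\tau)$,
\[ UQE(\tau):=\lim_{t\downarrow0}\frac{F_t^{-1}(\tau)-q}{t}. \]
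For a signed measure, $\|\cdot\|$ denotes the total mass of its variation.

\begin{assumption}\label{a.reg}\
\begin{enumerate}[label=(\alph*)]
\item $F_Y$ is continuously differentiable near $q$, and $f_Y(q)>0$.
\item There is a score $s\in L^1(\mu)$ such that $\|\mu_t-\mu-t\,s\mu\|=o(t)$.
\end{enumerate}
\end{assumption}

Part (a) is Assumption 5 of ILX. Part (b) takes the place of their support condition and of the differentiability of $K_0$ in $x$ that their formula presupposes. It restricts only the identified distribution $\mu$ and the policy, and $s$ is identified.

\begin{remark}
Let $f$ be the density of $X$ given $Z_1$. For MLS, part (b) holds if $f(\cdot|z_1)$ is absolutely continuous on $\R$ and $\E|\partial_xf/f|<\infty$. For MDS and MQS, it holds by dominated convergence if $f(\cdot|z_1)$ and $G'$ are supported on a common compact interval, on which they are uniformly bounded away from zero and have uniformly bounded continuous derivatives. In these cases $s=-\partial_x(\xi f)/f$, where $\xi$ equals $1$, $(F_X-G)/f_X$ and $G^{-1}(F_X(x))-x$, respectively. Without controls, MDS only needs $G\ll F_X$, and $s=dG/dF_X-1$.
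\end{remark}

\subsection{Identification of $F_{Y|XZ_1}$}

Let $D:=1(Y\le q)$ and $\Lambda(w):=K_0((-\infty,q]|w)$. Assumption 3 of ILX says that $\Lambda$ is the only solution of
\begin{equation}\label{eq.moment}
\E[\lambda(W)|Z]=\E[D|Z].
\end{equation}
We do not impose it. Let $\LL\subset L^\infty(\mu)$ be the set of functions $K((-\infty,q]|\cdot)$ with $K$ compatible.

For a bounded Borel function $\beta(z)$, write $\bar\beta(W):=\E[\beta(Z)|W]$ and $\tilde\beta(Y,Z_1):=\E[\beta(Z)|Y,Z_1]$. Let $\mathcal B$ be the collection of finite nonempty sets of such functions. For $B\in\mathcal B$, define
\[ M_B:=\max_{\beta\in B}\bar\beta(W),\qquad N_B:=\max_{\beta\in B}\tilde\beta(Y,Z_1). \]
The first is determined by $P_{XZ}$ and the second by $P_{YZ}$.

\begin{lemma}\label{lemma.L}
Under Assumptions \ref{a.data} and \ref{a.excl}, $\lambda\in\LL$ if and only if $0\le\lambda\le1$ and, for all $B\in\mathcal B$,
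\begin{equation}\label{eq.L}
\E[\lambda M_B]\ge\E[DN_B],\qquad \E[(1-\lambda)M_B]\ge\E[(1-D)N_B].
\end{equation}
\end{lemma}

Sets $B$ with one element give \eqref{eq.moment}. Larger sets carry the information in the other thresholds.

\subsection{Identification with an Arbitrary Instrument}

Define
\begin{align*}
Q(s;B_0,B_1)&:=\E[\max\{s+M_{B_1},\,M_{B_0}\}]-\E[DN_{B_1}+(1-D)N_{B_0}],\\
d(s)&:=\inf_{B_0,B_1\in\mathcal B}Q(s;B_0,B_1).
\end{align*}
For a bounded function $\kappa\ge0$, let $\Delta(\kappa):=\inf_\beta\E[\kappa(W)|s(W)-\bar\beta(W)|]$. Our main result is the following.

\begin{theorem}\label{thm.main}
Suppose that Assumptions \ref{a.data}--\ref{a.reg} hold.

(a) The UQE exists and equals $-\E[s\Lambda]/f_Y(q)$. Moreover $d(s)=\max_{\lambda\in\LL}\E[s\lambda]$, and the sharp identified set of the UQE is
\[ [\theta_L,\theta_U]:=\left[-\frac{d(s)}{f_Y(q)},\ \frac{d(-s)}{f_Y(q)}\right]. \]

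(b) Suppose $K_0(\cdot|w)\ge\kappa(w)\{\rho_0(\cdot|z_1)+\rho_1(\cdot|z_1)\}$ for a function $\kappa\ge0$ and Markov kernels $\rho_0$ on $(q,\infty)$ and $\rho_1$ on $(-\infty,q]$. Then
\[ 2\Delta(\kappa)\le f_Y(q)(\theta_U-\theta_L)\le\Delta(1). \]

(c) If, in addition, $\kappa>0$ almost surely and $Z_2$ has finite support, then $\theta_L=\theta_U$ if and only if, for almost every $z_1$, $s(\cdot,z_1)$ is a linear combination of the functions $P(Z_2=j|X=\cdot,Z_1=z_1)$.
\end{theorem}

\begin{remark}
If \eqref{eq.moment} has a unique solution, then $\LL=\{\Lambda\}$ and the interval is a point. Since $\E[s\Lambda]$ is the derivative of $\int\Lambda\,d\mu_t$ at zero, this point is the expression $-\E[\Lambda_x(W)\xi(X)]/f_Y(q)$ of ILX whenever their differentiation under the integral is valid. The upper bound in (b) always holds, as $\kappa=0$ is allowed. A positive $\kappa$ exists if $K_0$ has a density that is positive and continuous in $y$.
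\end{remark}

\begin{example}[Conditional Normal Model]\label{eg.normal}
Let $X=h(Z_2)+\eta$, with $\eta$ standard normal and independent of $Z_2$, and no controls. ILX ask that $h(Z_2)$ range over an open set. Suppose instead that it takes $J$ values in an interval of length $a$, and consider MLS. For $\lambda_1,\lambda_2\in\LL$, the function $\gamma(u):=\E[(\lambda_1-\lambda_2)(u+\eta)]$ vanishes at these values. Also $|\gamma^{(J)}|\le\sqrt{J!}$, the $L^2$ norm of the $J$th Hermite polynomial. The interpolation remainder formula gives $|\gamma'|\le a^{J-1}/\sqrt{J!}$ at each of the $J$ values. As $\E[s(\lambda_1-\lambda_2)]=\E[\gamma'(h(Z_2))]$, every outcome equation satisfies
\[ \theta_U-\theta_L\le \frac{a^{J-1}}{f_Y(q)\sqrt{J!}}. \]
\end{example}

\subsection{Point Identification with an Incomplete Instrument}

We consider two standard first stages. The \textit{additive} first stage is $X=h(Z)+\eta$ with $\eta\indep Z_2|Z_1$, where $h(Z)$ has a positive density on $\R$ given $Z_1$. It is boundedly complete only if the characteristic function of $\eta$ has no zeros (see Mattner, 1993). For this model, define
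\[ T_n(u):=\int_u^\infty P(|Y|\le n\mid h(Z)=v,Z_1)\,dv,\qquad n=1,2,\dots \]
The \textit{exponential} first stage has density $f(x|z)=a(x,z_1)c(z)e^{h(z)x}$, where $a(\cdot,z_1)$ is positive and continuous on $\R$ and $\int a(x,z_1)e^{ux}dx<\infty$ for all real $u$. For this model, let $\mathcal S$ be the support of $h(Z)$ given $Z_1$.

We call $K_0$ \textit{localized} if, for every $n$ and almost every $z_1$, the function $K_0([-n,n]|\cdot,z_1)$ vanishes outside a bounded set. This holds if $\inf_e|g(x,z_1,e)|\to\infty$ as $|x|\to\infty$.

\begin{theorem}\label{thm.point}
Suppose that Assumptions \ref{a.data}--\ref{a.reg} hold. In each of the following cases, $K_0$ is the only compatible kernel up to $\mu$-null sets, and hence $\theta_L=\theta_U$.

(a) The first stage is additive, with any distribution of $\eta$, and almost surely, for all $n$,
\[ T_n(-\infty)<\infty\qquad\text{and}\qquad\int_1^\infty\frac{\log T_n(u)}{u^2}\,du=-\infty. \]

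(b) The first stage is exponential, $K_0$ is localized, and $\sum_{u\in\mathcal S}(1+|u|)^{-1}=\infty$ almost surely.

Both thresholds are sharp. There are models without controls, satisfying Assumptions \ref{a.data}--\ref{a.reg} and with $\theta_L<\theta_U$ for some $\tau$ and some MDS, of each of the following kinds.

(c) For any nondecreasing $\omega\ge0$ with $\int_1^\infty u^{-2}\omega(u)du<\infty$: an additive model in which $T_n(-\infty)<\infty$ and $T_n(u)=O(e^{-\omega(u)})$ as $u\to\infty$, for all $n$.

(d) For any exponential first stage with $\sum_{u\in\mathcal S}(1+|u|)^{-1}<\infty$: a model with that first stage and a localized $K_0$.
\end{theorem}

Thus decay of $T_n$ at rate $\exp(-u/\log u)$ guarantees identification, while $\exp(-u/\log^2u)$ does not. The condition in (a) involves only observable distributions. In (b), localization is required of the true structure alone, and its competitors are unrestricted.

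\begin{example}\label{eg.point}
Let $X=Z_2+\eta$ and $Y=\epsilon_1X+\epsilon_2$. Here $Z_2$ is Poisson with mean one, $\eta$ is standard normal, $\epsilon_1=\pm1$ with equal probabilities, $\epsilon_2$ is uniform on $(-1,1)$, and all four are independent. At the median, $\Lambda\equiv1/2$. Every $\lambda_c(x):=(1+c\sin\pi x)/2$ with $|c|\le1$ is smooth, takes values in $[0,1]$, and solves \eqref{eq.moment}. For MLS,
\[ \E[s\lambda_c]=\E[\lambda_c'(X)]=\tfrac{c\pi}{2}e^{-2-\pi^2/2}. \]
So \eqref{eq.moment} does not determine the UQE, and both Assumption 3 of ILX and the range condition of Severini and Tripathi (2012) fail. The UQE is nevertheless point identified, by Theorem \ref{thm.point}(b).
\end{example}

\subsection{Identification with a Binary Instrument}

We omit controls in this subsection. With discrete controls, the calculations apply within each cell. Let $Z_2\in\{0,1\}$, $p(x):=P(Z_2=1|X=x)$, $V:=p(X)$ and $\pi:=P(Z_2=1|Y)$.

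\begin{assumption}\label{a.bin}\
\begin{enumerate}[label=(\alph*)]
\item $X$ takes values in an open interval, on which its density is positive and $p$ is continuous and strictly monotone, with range $\V$.
\item $s(X)=\psi(V)$ with $\psi\in C^2(\V)$. Points $v_1<\dots<v_r$, $r\ge0$, divide $\V$ into intervals on each of which $\psi$ is convex or concave.
\end{enumerate}
\end{assumption}

Let $\V_+$ be the union of those intervals on which $\psi$ is convex, and $\V_-$ the union of the others. For $v\in\R$, define the identified convex functions
\[ C(v):=\E[(V-v)_+],\qquad C_j(v):=\E[1(D=j)(\pi-v)_+],\quad j=0,1. \]
Since $\pi=\E[V|Y]$, we have $C_0+C_1\le C$. Call a component $I$ of the open set $\{C_0+C_1<C\}$ \textit{mixed} if $P(\pi\in I,D=j)>0$ for both $j$.

Let $L_i$ be the tangent line to $C$ at $v_i$. For affine functions $\ell=(\ell_1,\dots,\ell_r)$, put
\[ A_1:=\max\{C_1,\ell_1,\dots,\ell_r\},\qquad A_0:=\max\{C_0,L_1-\ell_1,\dots,L_r-\ell_r\}, \]
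and call $\ell$ \textit{admissible} if $A_0+A_1\le C$. Writing $\co$ for the greatest convex minorant, set
\[ \overline H_\ell:=\co(C-A_0),\qquad \underline H_\ell:=C-\co(C-A_1). \]

\begin{theorem}\label{thm.binary}
Suppose that Assumptions \ref{a.data}--\ref{a.bin} hold.

(a) The sharp bound solves a problem in $2r$ real variables:
\[ d(s)=\max_{\ell\ \text{admissible}}\left\{\int_{\V_+}\psi\,d\overline H_\ell'+\int_{\V_-}\psi\,d\underline H_\ell'\right\}. \]
The same formula applied to $-\psi$ gives $d(-s)$. In particular, if $\psi$ is convex or concave, the endpoints of the identified set are the values of $-\int\psi\,dH'/f_Y(q)$ at $H=\co(C-C_0)$ and $H=C-\co(C-C_1)$.

(b) The UQE is point identified if and only if $\psi$ is affine on every mixed component.
\end{theorem}

Part (b) places no restriction on $K_0$. For an illustration of (a), let $h(Z_2)=cZ_2$ in Example \ref{eg.normal}, with $c\ne0$. An MDS toward $N(\alpha c,1)$ has $\psi(v)+1\propto v^\alpha(1-v)^{1-\alpha}$, which is convex or concave, so the bounds are in closed form. For MLS, $\psi$ is $c^{-1}\log\{v/(1-v)\}$ plus an affine function, so $r=1$.

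\section{Estimation and Inference}\label{estimation}

We now estimate $\theta_L$ and $\theta_U$ without a model for $\Lambda$.

\subsection{Estimation Procedure}

Estimated distributions may admit no compatible kernel, so we penalize incompatibility. In this section $K$ ranges over Markov kernels from $w$ to pairs $(y,j)\in\R\times\{0,1\}$. Let $\lambda_K(w):=K(\R\times\{1\}|w)$, and let $KP_{XZ}$ be the induced distribution of $(y,j,z)$. Let $\nu$ be the distribution of $(Y,D,Z)$ and $\sigma:=s\mu$. For a penalty $m>0$, define
\begin{equation}\label{eq.pen}
d_m(\pm s):=\sup_K\left\{\pm\int\lambda_K\,d\sigma-m\|KP_{XZ}-\nu\|\right\}.
\end{equation}

\begin{algorithm}[Plug-in Estimator of the Bounds]\
\begin{enumerate}
\item From the study sample, compute the sample quantile $\widehat q$ and the kernel density estimate $\widehat f_Y(\widehat q)$, with kernel $\mathsf k$ and bandwidth $b_y$.
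\item Compute density estimates $\widehat P_{YZ}$, $\widehat P_{XZ}$ and $\widehat\sigma$. The last two combine the auxiliary distribution of $X$ given $Z$ with the study distribution of $Z$.
\item Let $\widehat\nu$ be the distribution of $(Y,1(Y\le\widehat q),Z)$ under $\widehat P_{YZ}$. Compute $\widehat d_\pm$ from \eqref{eq.pen}, using $\widehat\sigma,\widehat P_{XZ},\widehat\nu$ and a penalty $m_n$.
\item Set $\widehat\theta_L:=-\widehat d_+/\widehat f_Y(\widehat q)$ and $\widehat\theta_U:=\widehat d_-/\widehat f_Y(\widehat q)$.
\end{enumerate}
\end{algorithm}

If $Z$ has finite support and the estimated densities are step functions, Step 3 is a finite linear program.

\subsection{Large Sample Results}

\begin{assumption}\label{a.exact} One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $Z$ has finite support, $0<P(D=1|Z_1)<1$, and $K_0(\cdot|W)\ge\kappa P(Y\in\cdot|Z_1)$ for a constant $\kappa>0$.
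\item Assumption \ref{a.bin} holds, and $\psi$ extends to a function in $C^2[0,1]$.
\end{enumerate}
\end{assumption}

The conditions on the outcome in (a) hold, for example, if $Y$ is any bounded function of $W$ plus an independent logistic error. Part (b) does not restrict the outcome equation.

\begin{lemma}\label{lemma.exact}
Under Assumptions \ref{a.data}--\ref{a.reg}, (i) $d_m(\pm s)\downarrow d(\pm s)$ as $m\to\infty$. (ii) If Assumption \ref{a.exact} also holds, there is a finite $m_0$ such that $d_m(\pm s)=d(\pm s)$ for all $m\ge m_0$.
\end{lemma}

The errors of the first steps are summarized by
\[ e_n:=\|\widehat\sigma-\sigma\|+m_n\left(\|\widehat P_{XZ}-P_{XZ}\|+\|\widehat P_{YZ}-P_{YZ}\|+n_s^{-1/2}\right). \]

\begin{assumption}\label{a.est}\
\begin{enumerate}[label=(\alph*)]
\item $f_Y$ is twice continuously differentiable near $q$, and $\mathsf k$ is a symmetric, compactly supported, twice continuously differentiable density.
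\item $n_sb_y^3\to\infty$, $n_sb_y^5\to0$, $m_n\to\infty$ and $e_n=o_p(1)$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm.est}
Under Assumptions \ref{a.data}--\ref{a.reg} and \ref{a.est}, (i) $(\widehat\theta_L,\widehat\theta_U)\stackrel{p}{\to}(\theta_L,\theta_U)$. If Assumption \ref{a.exact} also holds, then (ii) $\widehat d_\pm-d(\pm s)=O_p(e_n)$. If, further, $e_n=o_p((n_sb_y)^{-1/2})$, then (iii)
\[ \sqrt{n_sb_y}\begin{pmatrix}\widehat\theta_L-\theta_L\\ \widehat\theta_U-\theta_U\end{pmatrix}\stackrel{d}{\to}\begin{pmatrix}\theta_L\\ \theta_U\end{pmatrix}\zeta,\qquad \zeta\sim N\left(0,\frac{\int\mathsf k^2}{f_Y(q)}\right). \]
\end{theorem}

The variance of each endpoint has the form that ILX obtain with a parametric $\Lambda$. If neither endpoint is zero, moving each $\widehat\theta$ outward by $z_{1-\alpha/2}|\widehat\theta|\{\int\mathsf k^2/(n_sb_y\widehat f_Y(\widehat q))\}^{1/2}$ covers the identified set with limiting probability at least $1-\alpha$.

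\begin{remark}
The condition on $e_n$ concerns only densities of observed variables. With finitely supported $Z$, these are univariate. For compactly supported densities of smoothness $\gamma$ and $n_s\asymp n_a\asymp n$, the usual rates are $n^{-\gamma/(2\gamma+1)}$ for the density and $n^{-(\gamma-1)/(2\gamma+1)}$ for its derivative, which enters $\sigma$. They are faster than $n^{-2/5}$ when $\gamma>2$ and $\gamma>7$, respectively.
\end{remark}

\section{Concluding Remarks}\label{conclusion}

We have derived the sharp identified set of the two sample UQE without completeness, given conditions under which it is a point, and shown how to estimate it. Two questions remain open. We have no explicit counterpart of Theorem \ref{thm.binary} for three or more instrument values. For instruments with infinite support, we have proved consistency but no rate.

\appendix
\part*{\Large Appendix}

\section{Proofs of Lemmas and Theorems in Section \ref{identification}}

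Besides textbook facts, we use four published results.

\begin{enumerate}[label=(R\arabic*)]
\item (Sion, 1958.) If $\mathcal A$ is a compact convex set and $\mathcal F$ is a convex set of continuous affine functions on it, then $\max_{a\in\mathcal A}\inf_{F\in\mathcal F}F(a)=\inf_{F\in\mathcal F}\max_{a\in\mathcal A}F(a)$.
\item (Beurling's theorem; Koosis, 1988, Section VII.A.) A finite signed measure $\chi$ on $\R$ is zero if its Fourier transform vanishes on an interval and $\int_1^\infty u^{-2}\log|\chi|([u,\infty))\,du=-\infty$.
\item (Koosis, 1988, Section IV.D.) If $\omega\ge0$ is nondecreasing and $\int_1^\infty u^{-2}\omega(u)du<\infty$, some nonzero entire function $\varphi$ of exponential type satisfies $|\varphi(x)|\le e^{-\omega(|x|)}$ on $\R$.
\item (Beiglb\"ock, Nutz and Touzi, 2017, Theorem 3.2.) Let the distribution of $\pi$ precede that of $V$ in convex order, and let $I$ be a component of $\{v:\E(\pi-v)_+<\E(V-v)_+\}$. If $A,E\subset I$ are Borel sets with $P(\pi\in A)>0$ and $P(V\in E)>0$, then some coupling with $\E[V|\pi]=\pi$ gives positive probability to $A\times E$.
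\end{enumerate}

\noindent\textit{Proof of Lemma \ref{lemma.L}: }
Let $K$ be compatible, and draw $Y$ from $K(\cdot|W)$ given $(X,Z)$. Then $Y\indep Z|W$, so $\tilde\beta=\E[\bar\beta(W)|Y,Z_1]$ and $N_B\le\E[M_B|Y,Z_1]$. Multiplying by $D$ or $1-D$ and integrating gives \eqref{eq.L}.

Conversely, suppose $0\le\lambda\le1$ satisfies \eqref{eq.L}, and let $A_1,\dots,A_J$ partition $(-\infty,q]$. The set of $(k_1,\dots,k_J)$ with $k_j\ge0$ and $\sum_jk_j=\lambda$ is convex and weakly compact in $L^2(\mu)^J$. Its image under $k\mapsto(\E[k_j(W)|Z])_j$ is therefore convex and closed in $L^1(P_Z)^J$. If $(P(Y\in A_j|Z))_j$ were outside the image, separation would give bounded functions $B=\{\beta_1,\dots,\beta_J\}$ with
\[ \E[DN_B]\ge\sum_j\E[\beta_j(Z)1(Y\in A_j)]>\max_k\sum_j\E[k_j\bar\beta_j]=\E[\lambda M_B], \]
contrary to \eqref{eq.L}. The same argument applies to $(q,\infty)$ and $1-\lambda$.

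Apply this to the intervals cut out by $q$ and the first $n$ rationals, and take cumulative sums. For $y$ in this grid we obtain functions $F_n(y|\cdot)$ with values in $[0,1]$, nondecreasing in $y$, such that
\[ F_n(q|\cdot)=\lambda,\qquad \E[F_n(y|W)|Z]=P(Y\le y|Z). \]
Along a diagonal subsequence they converge weakly in $L^2(\mu)$, for each $y\in\mathbb Q\cup\{q\}$, to functions $F(y|\cdot)$ with the same properties. Since $\E[F(y|W)]=F_Y(y)$, monotone convergence shows that, for almost every $w$, $F(\cdot|w)$ is right continuous on this countable set and has limits $0$ and $1$ at $\mp\infty$. It thus extends to a distribution function. The resulting kernel is compatible, so $\lambda\in\LL$. $\blacksquare$

\bigskip
\noindent\textit{Proof of Theorem \ref{thm.main}: }
(a) By Assumption \ref{a.reg}(b), uniformly in $y$,
\[ F_t(y)=F_Y(y)+t\,\E[s(W)1(Y\le y)]+o(t). \]
The expectation is continuous at $y=q$, since $P(Y=q)=0$. For each real $c$ we get $F_t(q+tc)=\tau+t\{cf_Y(q)+\E[s\Lambda]\}+o(t)$. Taking $c$ on either side of $-\E[s\Lambda]/f_Y(q)$ proves the formula for the UQE. It applies to every compatible kernel, so the identified set is $\{-\E[s\lambda]/f_Y(q):\lambda\in\LL\}$. By Lemma \ref{lemma.L}, $\LL$ is convex and weak$^*$ compact, so this set is a compact interval.

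On the weak$^*$ compact set $\{0\le\lambda\le1\}$, consider the continuous affine functions
\[ F_{B_0,B_1}(\lambda):=\E[s\lambda]+\E[\lambda M_{B_1}]-\E[DN_{B_1}]+\E[(1-\lambda)M_{B_0}]-\E[(1-D)N_{B_0}]. \]
They form a convex set, because $M_B$ and $N_B$ are positively homogeneous in $B$ and additive under Minkowski sums. By Lemma \ref{lemma.L} and scaling, their infimum at $\lambda$ is $\E[s\lambda]$ if $\lambda\in\LL$ and $-\infty$ otherwise. Pointwise maximization gives $\max_\lambda F_{B_0,B_1}(\lambda)=Q(s;B_0,B_1)$. By (R1), $\max_{\LL}\E[s\lambda]=d(s)$. Replacing $s$ by $-s$ gives the other endpoint.

(b) If $\lambda_1,\lambda_2\in\LL$, then $|\lambda_1-\lambda_2|\le1$ and $\E[(\lambda_1-\lambda_2)\bar\beta]=0$. Hence $\E[s(\lambda_1-\lambda_2)]\le\E|s-\bar\beta|$, which gives the upper bound. For the lower bound, apply (R1) to the functions $\delta\mapsto\E[\delta(s-\bar\beta)]$ on $\{|\delta|\le\kappa\}$. This yields $\delta$ with $|\delta|\le\kappa$, $\E[\delta(W)|Z]=0$ and $\E[s\delta]=\Delta(\kappa)$. Both $K_0\pm\delta(\rho_1-\rho_0)$ are Markov kernels. They are compatible, since $\rho_0$ and $\rho_1$ depend only on $z_1$. Hence $\Lambda\pm\delta\in\LL$.

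(c) If $\theta_L=\theta_U$, then $\Delta(\kappa)=0$, so $\bar\beta_n\to s$ almost surely for some sequence $\beta_n$. Given $z_1$, each $\bar\beta_n$ lies in the stated span. That span is finite dimensional, hence closed under almost sure convergence. Conversely, if $s(\cdot,z_1)$ is in the span, \eqref{eq.moment} gives $\E[s(\lambda_1-\lambda_2)|Z_1]=0$ for all $\lambda_1,\lambda_2\in\LL$. $\blacksquare$

\bigskip
\noindent\textit{Proof of Theorem \ref{thm.point}: }
For (a) and (b), let $K$ be compatible and condition on $Z_1=z_1$. Fix an interval $A\subset[-n,n]$ with rational endpoints, and write $k:=K(A|\cdot,z_1)$ and $k_0:=K_0(A|\cdot,z_1)$. These countably many intervals determine a kernel, so it suffices to show that $k=k_0$ almost everywhere.

(a) For almost every $v$, compatibility gives
\[ \E[k(v+\eta)]=\E[k_0(v+\eta)]\le P(|Y|\le n\mid h(Z)=v). \]
Let $c$ be a median of $\eta$. Since $k\ge0$, integration over $v$ yields
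\[ \int k\le T_n(-\infty),\qquad \frac12\int_{u+c}^\infty k\le\E\int_{u+\eta}^\infty k\le T_n(u). \]
The same bounds hold for $k_0$. Thus $\chi:=(k-k_0)\,dx$ is finite, and $|\chi|([u,\infty))\le4T_n(u-c)$. The product of the Fourier transform of $\chi$ and the characteristic function of $-\eta$ is zero. The latter is nonzero near the origin, so (R2) gives $\chi=0$.

(b) The entire function $\Phi(u):=\int(k-k_0)(x)a(x)e^{ux}dx$ vanishes at $h(Z)$ almost surely, and hence on $\mathcal S$. If $\mathcal S$ has an accumulation point, then $\Phi\equiv0$. Otherwise, by symmetry, we may assume that $\sum_{u\in\mathcal S,\,u>1}1/u=\infty$. Let $k_0$ vanish above $x^*$. For positive $u\in\mathcal S$,
\[ \int k(x)a(x)e^{u(x-x^*)}dx=\int k_0(x)a(x)e^{u(x-x^*)}dx\le\int a. \]
As $k\ge0$, letting $u\to\infty$ shows that $k$ also vanishes almost everywhere above $x^*$. Hence $e^{-ux^*}\Phi(u)$ is bounded and analytic in the right half-plane. Its positive zeros violate the Blaschke condition $\sum u/(1+u^2)<\infty$, so again $\Phi\equiv0$. Since $a>0$, we conclude that $k=k_0$.

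For (c) and (d), suppose we have a function $\delta$ with $|\delta|\le1$, $\E[\delta^2(X)]>0$ and $\E[\delta(X)|Z]=0$. Let $U(\cdot,\cdot)$ denote a uniform distribution, and set
\begin{equation}\label{eq.counter}
K_0(\cdot|x):=|\delta(x)|\,U(-1,1)+(1-|\delta(x)|)\,U(x-1,x+1).
\end{equation}
The density of $Y$ is positive and continuous on $(-1,1)$. Take $\tau=P(Y\le0)$, so that $q=0$. The kernels $K_0\pm(\delta/2)\{U(-1,0)-U(0,1)\}$ are compatible, so $\Lambda\pm\delta/2\in\LL$. The MDS toward $dG=(1+\delta/2)dF_X$ has score $s=\delta/2$. Since $\E[s\delta]>0$, we have $\theta_L<\theta_U$. It remains to choose $\delta$.

(c) Apply (R3) to $\omega(2u)+2\log(1+u)$, and let $\varphi_0:=|\varphi|^2$ on $\R$. Then
\[ 0\le\varphi_0(x)\le(1+|x|)^{-2}e^{-\omega(2|x|)}. \]
By the Paley--Wiener theorem, the Fourier transform of $\varphi_0$ is supported in some $[-L,L]$. Let $\eta$ have density proportional to $\varphi_0$, and let $\delta(x):=\varphi_0(x)\cos(3Lx)$. The Fourier transform of $\delta$ vanishes on $(-2L,2L)$, so $\E[\delta(v+\eta)]=0$ for all $v$. Under \eqref{eq.counter}, $k_0:=K_0([-n,n]|\cdot)\le\varphi_0+1_{[-n-1,n+1]}$. Therefore $T_n(-\infty)=\int k_0<\infty$, and
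\[ T_n(u)=\E\int_{u+\eta}^\infty k_0\le\int_{u/2}^\infty k_0+P(\eta\le-u/2)\int k_0=O(e^{-\omega(u)}). \]

(d) Write $S(z):=\sinh(z)/z$ for complex $z$, and set
\[ \Phi(z):=zS(z)^3\prod_{u\in\mathcal S\setminus\{0\}}\left(1-\frac zu\right)S\left(\frac{2z}{u}\right)^2. \]
Here $\sum1/|u|<\infty$ and $|S(z)|\le e^{|z|}$. So $\Phi$ is a nonzero entire function of exponential type, real on $\R$ and zero on $\mathcal S$. Since $(\sin t/t)^2\le(1+t^2/3)^{-1}$, each term of the product has modulus at most one on the imaginary axis. Thus $|\Phi(it)|\le\min\{|t|,t^{-2}\}$. By the Paley--Wiener theorem, $\Phi(z)=\int\varphi(x)e^{zx}dx$ for a real, continuous, compactly supported $\varphi\not\equiv0$. Let $\delta$ be a small multiple of $\varphi/a$. Then $\E[\delta(X)|Z]=0$, and \eqref{eq.counter} is localized. $\blacksquare$

\bigskip
The next fact appears in Beiglb\"ock, Hobson and Norgilas (2022). We include a proof.

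\medskip
\noindent\textbf{Lemma A.1.} \textit{Let $C$ and $A$ be continuous convex functions on an interval, and suppose $h:=\co(C-A)$ is finite. Then $C-h$ is convex.}

\medskip
\noindent\textit{Proof of Lemma A.1: }
Near an interior point where $h<C-A$, the function $h$ is affine, since otherwise a short chord would give a larger convex minorant. There $C-h$ is locally convex. At any other interior point, $C-h\ge A$ holds with equality, so a supporting line of $A$ supports $C-h$. A continuous function with a local supporting line at every interior point is convex. $\blacksquare$

\bigskip
\noindent\textit{Proof of Theorem \ref{thm.binary}: }
Regard $\lambda$ as a function of $V$, and let $H_\lambda(v):=\E[\lambda(V)(V-v)_+]$. In Lemma \ref{lemma.L}, $M_B=\varphi(V)$ and $N_B=\varphi(\pi)$, where $\varphi$ ranges over the convex piecewise linear functions. Each such $\varphi$ is an affine function plus a nonnegative combination of functions $(\cdot-v)_+$. For the latter, \eqref{eq.L} reads
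\begin{equation}\label{eq.sandwich}
C_1\le H_\lambda\le C-C_0.
\end{equation}
The two sides agree outside $\V$. Using $v\le0$, we see that \eqref{eq.sandwich} gives equality in \eqref{eq.L} for affine $\varphi$. Hence a function $0\le\lambda\le1$ is in $\LL$ if and only if \eqref{eq.sandwich} holds.

It follows that $\lambda\mapsto H_\lambda$ maps $\LL$ onto
\[ \HH:=\{H:\ H\text{ and }C-H\text{ are convex},\ C_1\le H\le C-C_0\}. \]
Indeed, $H\in\HH$ satisfies $0\le H''\le C''=P_V$ as measures and vanishes on $[1,\infty)$, so $H=H_\lambda$ with $\lambda=dH''/dP_V$. As $V$ has no atoms, $C$ and all members of $\HH$ are continuously differentiable.

For $\lambda_1,\lambda_2\in\LL$ we have
\begin{equation}\label{eq.parts}
\E[s(\lambda_1-\lambda_2)]=\int_\V(H_{\lambda_1}-H_{\lambda_2})(v)\,\psi''(v)\,dv.
\end{equation}
To see this, fix $v^*\in\V$. By Taylor's formula, $\psi(V)$ is an affine function of $V$ plus
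\[ \int_{\V\cap(v^*,\infty)}(V-v)_+\psi''(v)\,dv+\int_{\V\cap(-\infty,v^*)}(v-V)_+\psi''(v)\,dv. \]
Since $\lambda_1-\lambda_2$ is orthogonal to $1$ and $V$, it has the same inner product with $(v-V)_+$ as with $(V-v)_+$. Fubini's theorem applies because $\E|\psi(V)|<\infty$ and $\psi''$ has constant sign near each end of $\V$.

(a) A function $H$ belongs to $\HH$ and has tangent $\ell_i$ at every $v_i$ if and only if
\begin{equation}\label{eq.Hl}
H\text{ and }C-H\text{ are convex},\qquad A_1\le H\le C-A_0.
\end{equation}
Necessity holds because convex functions lie above their tangents. For sufficiency, the inequalities $H\ge\ell_i$ and $C-H\ge L_i-\ell_i$ add up to an equality at $v_i$, so both are equalities there.

Condition \eqref{eq.Hl} requires $\ell$ to be admissible. If it is, Lemma A.1 shows that $\overline H_\ell$ and $\underline H_\ell$ satisfy \eqref{eq.Hl}, and by construction they are its largest and smallest solutions. Let $H^*$ equal $\overline H_\ell$ on $\V_+$ and $\underline H_\ell$ elsewhere. The two functions coincide outside $\V$ and have the same value and slope at each $v_i$, so $H^*$ also satisfies \eqref{eq.Hl}. By \eqref{eq.parts}, it maximizes $\E[s\lambda]=\int\psi\,dH_\lambda'$ among the solutions. Maximizing over $\ell$ and using Theorem \ref{thm.main}(a) proves the claim.

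(b) All members of $\HH$ agree outside $\{C_0+C_1<C\}$. Let $I$ be a component with $P(\pi\in I,D=1)=0$. Then $C_1$ is affine on $I$. Any $H\in\HH$ is convex, at least $C_1$, and equal to $C_1$ at the ends of $I$, so $H=C_1$ on $I$. Likewise $H=C-C_0$ on $I$ if $P(\pi\in I,D=0)=0$. Thus members of $\HH$ differ only on mixed components, and \eqref{eq.parts} gives sufficiency.

For necessity, let $I$ be mixed and let $\psi''(v)\ne0$ at some $v\in I$. Given any coupling with $\E[V|\pi]=\pi$, draw $D$ from its observed distribution given $\pi$, conditionally independently of $V$. By Jensen's inequality, $\lambda:=\E[D|V]$ satisfies \eqref{eq.sandwich}, so $\lambda\in\LL$. The sets $I_j:=\{u\in I:P(D=j|\pi=u)>0\}$ have positive probability under the distribution of $\pi$. We use (R4) four times.

At least one of $I_1\cap(-\infty,v]$ and $I_1\cap[v,\infty)$ has positive probability. Choose a coupling that sends some of its mass strictly to the other side of $v$. Jensen's inequality is then strict, which gives $\lambda_1\in\LL$ with $H_{\lambda_1}(v)>C_1(v)$. In the same way, $I_0$ gives $\lambda_2\in\LL$ with $H_{\lambda_2}(v)<C(v)-C_0(v)$. These inequalities and $\psi''\ne0$ persist on a compact interval $I'\subset I$ around $v$. A coupling that charges $I_1\times I'$ gives $\lambda_3\in\LL$ that is positive on a set $E\subset I'$ of positive probability. One that charges $I_0\times E$ gives $\lambda_4\in\LL$ that is below one on a subset of $E$ of positive probability.

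Let $\lambda$ be the average of the four. Then \eqref{eq.sandwich} is strict on $I'$, and $\varepsilon\le\lambda\le1-\varepsilon$ on a set $E'\subset I'$ of positive probability, for some $\varepsilon>0$. Let $\delta$ be the residual from projecting $\psi(V)$ on $1$ and $V$ within $E'$, and let it be zero elsewhere. It is bounded, and $\E[s\delta]=\E[\delta^2]>0$ because $\psi$ is strictly convex or strictly concave on $I'$. Also $H_\delta$ vanishes outside $I'$. Hence $\lambda+c\delta\in\LL$ for small $|c|$, and the UQE is not point identified. $\blacksquare$

\section{Proofs of Lemmas and Theorems in Section \ref{estimation}}

\noindent\textit{Proof of Lemma \ref{lemma.exact}: }
We treat $s$; the argument for $-s$ is the same. A compatible kernel, with $j=1(y\le q)$, incurs no penalty. Hence $d_m(s)\ge d(s)$.

(i) Let all functions in $B_0\cup B_1$ be bounded by $m$. Define $\beta^*(y,j,z):=\beta(z)$, where $\beta$ is the first element of $B_j$ that maximizes $\tilde\beta(y,z_1)$. For every $K$,
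\[ \int\beta^*d\nu=\E[N_{B_D}],\qquad \int\beta^*d(KP_{XZ})\le\E[\lambda_KM_{B_1}+(1-\lambda_K)M_{B_0}]. \]
Since $-m\|KP_{XZ}-\nu\|\le\int\beta^*d(KP_{XZ}-\nu)$, we obtain
\begin{equation}\label{eq.weak}
d_m(s)\le Q(s;B_0,B_1).
\end{equation}
Every pair $(B_0,B_1)$ qualifies for large $m$, which proves (i).

(ii) \textit{Under Assumption \ref{a.exact}(a).} By \eqref{eq.weak}, it suffices to replace any pair with $Q(s;B_0,B_1)\le d(s)+1$ by one that is bounded by a fixed constant and has no larger value. Below, $c$ denotes constants that do not depend on the pair.

Let $a(W):=\max\{s+M_{B_1},M_{B_0}\}$. For each $(y,z_1)$, let $\beta_y$ be the maximizer chosen in (i) with $j=1(y\le q)$. The slack
\[ R(w,y):=a(w)-s(w)1(y\le q)-\bar\beta_y(w) \]
is nonnegative, and $\E[R(W,Y)]=Q(s;B_0,B_1)-\E[s\Lambda]\le1+\E|s|$.

Condition on one of the finitely many values of $Z_1$. Let $p(x)$ and $\pi(y)$ now denote the vectors of conditional probabilities of $Z_2$, and regard $\beta$ as a vector. Then $\bar\beta=\beta'p$ and $\tilde\beta=\beta'\pi$, with $\pi(y)=\E[p(X)|Y=y]$. Projecting each $\beta$ on the linear span of the support of $p(X)$ changes neither quantity. On that span, $|\beta|_*:=\E|\beta'p(X)|$ is a norm.

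The joint distribution of $(X,Y)$ is at least $\kappa$ times the product of its marginals, so $\iint R\,dF_XdF_Y\le c$. Hence there are $y_1\le q<y_0$ with $\int R(x,y_j)\,dF_X(x)\le c$ for $j=0,1$. Subtract $\beta_{y_0}$ from all vectors in $B_0$ and $B_1$. This changes neither $Q$ nor $R$. Now $\beta_{y_0}=0$ and $a=R(\cdot,y_0)$, so $\E|a|\le c$ and $|\beta_{y_1}|_*\le c$. From $R\ge0$ and the maximizing property of $\beta_y$, respectively,
\begin{equation}\label{eq.two}
\E[(\beta_y'p(X))_+]\le c,\qquad \beta_y'\pi(y)\ge-c.
\end{equation}

Next, every $\beta$ in the span satisfies
\[ \esssup(\beta'p)_+\le c\,\E[(\beta'p)_+]+\tfrac\kappa2|\beta|_*. \]
Indeed, the unit vectors for which the left side is at least $\kappa/2$ form a compact set, on which $\E[(\beta'p)_+]$ is continuous and positive. For almost every $y$, the distribution of $X$ given $Y=y$ is at least $\kappa$ times its marginal. Using $\E[\beta'p]=2\E[(\beta'p)_+]-|\beta|_*$, we get
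\[ \beta'\pi(y)\le\kappa\E[\beta'p]+\esssup(\beta'p)_+\le c\,\E[(\beta'p)_+]-\tfrac\kappa2|\beta|_*. \]
With \eqref{eq.two}, this gives $|\beta_y|_*\le c$ for almost every $y$.

Delete all vectors of larger norm. Both sets remain nonempty, $\E[N_{B_D}]$ is unchanged, and $a$ does not increase. Finally, let the new $B_j$ consist of all functions whose restriction to each value of $Z_1$ is a retained vector of $B_j$. This is the required pair.

\textit{Under Assumption \ref{a.exact}(b).} Fix $K$, and let $e:=\|KP_{XZ}-\nu\|$ and $H:=H_{\lambda_K}$. For $v\in[-1,2]$, the function $j\,1(\pi(y)>v)(z_2-v)$ is bounded by $2$. Its integral is $C_1(v)$ under $\nu$ and at most $H(v)$ under $KP_{XZ}$. Thus $C_1\le H+2e$ on $[-1,2]$, and likewise $C_0\le C-H+2e$. Taking convex minorants on $[-1,2]$, define
\[ H_1:=C-\co(C-\max\{H,C_1\}),\qquad H_2:=\co(C-\max\{C-H_1,C_0\}). \]
In the first definition, $C-H-2e$ is a convex minorant, so $\max\{H,C_1\}\le H_1\le H+2e$. In the second, $C_1$ and $H-2e$ are convex minorants, so
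\[ \max\{C_1,H-2e\}\le H_2\le\min\{C-C_0,H+2e\}. \]
By Lemma A.1, $C-H_2$ is convex. Since $H_2=C_1$ on $[-1,0]\cup[1,2]$, it extends to a member of $\HH$. For any $0\le\lambda\le1$, Taylor's formula gives
\[ \E[s\lambda]=\psi(0)\{H_\lambda(-1)-H_\lambda(0)\}+\psi'(0)H_\lambda(0)+\int_0^1H_\lambda\psi''. \]
Comparing $H$ with $H_2$ yields $\E[s\lambda_K]\le d(s)+m_0e$, where $m_0:=4|\psi(0)|+2|\psi'(0)|+2\int_0^1|\psi''|$. $\blacksquare$

\bigskip
\noindent\textit{Proof of Theorem \ref{thm.est}: }
Markov kernels do not increase total variation. Hence
\[ |\widehat d_\pm-d_{m_n}(\pm s)|\le\|\widehat\sigma-\sigma\|+m_n\left(\|\widehat P_{XZ}-P_{XZ}\|+\|\widehat\nu-\nu\|\right). \]
Also $\|\widehat\nu-\nu\|\le\|\widehat P_{YZ}-P_{YZ}\|+2|F_Y(\widehat q)-\tau|$ and $\widehat q-q=O_p(n_s^{-1/2})$. The display is therefore $O_p(e_n)$. Lemma \ref{lemma.exact} gives consistency of $\widehat d_\pm$, and it gives (ii).

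By the Lyapunov theorem and $n_sb_y^5\to0$, we have $\sqrt{n_sb_y}\{\widehat f_Y(q)-f_Y(q)\}\stackrel{d}{\to}N(0,f_Y(q)\int\mathsf k^2)$. Moreover $\widehat f_Y'(q)=O_p(1)$ and $\sup_{|y-q|\le b_y}|\widehat f_Y''(y)|=O_p(b_y^{-2})$. A Taylor expansion and $n_sb_y^3\to\infty$ give
\[ \widehat f_Y(\widehat q)-\widehat f_Y(q)=O_p(n_s^{-1/2}+n_s^{-1}b_y^{-2})=o_p((n_sb_y)^{-1/2}). \]
This proves (i). Under the conditions of (iii), each endpoint satisfies
\[ \widehat\theta-\theta=-\theta\,\frac{\widehat f_Y(q)-f_Y(q)}{f_Y(q)}+o_p((n_sb_y)^{-1/2}), \]
and the limit follows. $\blacksquare$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beiglb\"ock, M., Hobson, D., and Norgilas, D. (2022), ``The Potential of the Shadow Measure,'' \textit{Electronic Communications in Probability}, 27.
\item Beiglb\"ock, M., and Juillet, N. (2016), ``On a Problem of Optimal Transport under Marginal Martingale Constraints,'' \textit{Annals of Probability}, 44, 42--106.
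\item Beiglb\"ock, M., Lim, T., and Ob\l\'oj, J. (2019), ``Dual Attainment for the Martingale Transport Problem,'' \textit{Bernoulli}, 25, 1640--1658.
\item Beiglb\"ock, M., Nutz, M., and Touzi, N. (2017), ``Complete Duality for Martingale Optimal Transport on the Line,'' \textit{Annals of Probability}, 45, 3038--3074.
\item Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2022), ``Inference on Strongly Identified Functionals of Weakly Identified Functions,'' arXiv:2208.08291.
\item Blackwell, D. (1953), ``Equivalent Comparisons of Experiments,'' \textit{Annals of Mathematical Statistics}, 24, 265--272.
\item Cross, P. J., and Manski, C. F. (2002), ``Regressions, Short and Long,'' \textit{Econometrica}, 70, 357--368.
\item D'Haultf\oe uille, X., Gaillac, C., and Maurel, A. (2022), ``Partially Linear Models under Data Combination,'' arXiv:2204.05175.
\item Evdokimov, K., and White, H. (2012), ``Some Extensions of a Lemma of Kotlarski,'' \textit{Econometric Theory}, 28, 925--932.
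\item Fan, Y., Sherman, R., and Shum, M. (2014), ``Identifying Treatment Effects under Data Combination,'' \textit{Econometrica}, 82, 811--822.
\item Feng, X., Zhu, Z., and Chen, X. (2026), ``Doubly Robust Inference for the Quantile Treatment Effect under Unmeasured Confounding,'' arXiv:2612.12478.
\item Firpo, S., Fortin, N. M., and Lemieux, T. (2009), ``Unconditional Quantile Regressions,'' \textit{Econometrica}, 77, 953--973.
\item Freyberger, J., and Horowitz, J. L. (2015), ``Identification and Shape Restrictions in Nonparametric Instrumental Variables Estimation,'' \textit{Journal of Econometrics}, 189, 41--53.
\item Galichon, A., and Henry, M. (2026), ``An Econometrician's Guide to Optimal Transport,'' arXiv:2604.04227.
\item Inoue, A., Li, T., and Xu, Q. (2021), ``Two Sample Unconditional Quantile Effect,'' arXiv:2105.09445.
\item Koosis, P. (1988), \textit{The Logarithmic Integral I}, Cambridge University Press.
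\item Mattner, L. (1993), ``Some Incomplete but Boundedly Complete Location Families,'' \textit{Annals of Statistics}, 21, 2158--2162.
\item M\'eango, R., Henry, M., Mourifi\'e, I., and Oh, J. H. (2026), ``Combining Stated and Revealed Preferences, Matched and Unmatched,'' arXiv:2507.13552.
\item Meister, A. (2007), ``Deconvolving Compactly Supported Densities,'' \textit{Mathematical Methods of Statistics}, 16, 63--76.
\item Rothe, C. (2012), ``Partial Distributional Policy Effects,'' \textit{Econometrica}, 80, 2269--2301.
\item Severini, T. A., and Tripathi, G. (2012), ``Efficiency Bounds for Estimating Linear Functionals of Nonparametric Regression Models with Endogenous Regressors,'' \textit{Journal of Econometrics}, 170, 491--498.
\item Sion, M. (1958), ``On General Minimax Theorems,'' \textit{Pacific Journal of Mathematics}, 8, 171--176.
\item Strassen, V. (1965), ``The Existence of Probability Measures with Given Marginals,'' \textit{Annals of Mathematical Statistics}, 36, 423--439.
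\item Wang, R., and Zhang, Z. (2023), ``Simultaneous Optimal Transport,'' arXiv:2201.03483.
\end{list}}

\end{document}
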